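# Doubling Without Dividing: A Short Proof That Log-Depth Transformers Recognize Regular Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

Merrill and Sabharwal (2025) proved that every regular language is recognized by a causally masked transformer that repeats one fixed block of layers $\lceil \log_2 n\rceil$ times on inputs of length $n$. Their proof schedules a binary tree over the tokens using a seven-layer construction for integer division. We prove the theorem in the same model with two single-head layers and one induction. The first layer gives each token an address and then switches itself off. The second merges each token's window of the input with the window just to its left. The argument needs no division, equality tests, or tracking of active tokens. It also shortens the repeated block from eight layers to two and meets all the original size bounds.

## 1 Introduction

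Recognizing a regular language is the basic formal version of state tracking, and it has become a standard test of what depth contributes to a transformer. At logarithmic precision, constant depth cannot handle all regular languages unless $\mathsf{TC}^0=\mathsf{NC}^1$ (Merrill and Sabharwal, 2023). Logarithmic depth can, if the weights may depend on the input length (Liu et al., 2023). Merrill and Sabharwal (2025, Theorem 1) removed that dependence: one set of weights, shared across iterations, works at every length without positional encodings.

The underlying algorithm just multiplies elements of a finite monoid, and nearly all the effort in their proof goes into deciding which elements to multiply. Each iteration counts the active tokens, divides the count by two, deactivates half of them, and collects leftover products at the end marker. This raises two questions:

1. **Routing:** Can a token find its next partner without computing the schedule arithmetically?
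2. **Initialization:** Can the necessary setup happen inside the loop, given that the theorem allows no initial layers?

Both have short answers. For routing, each token stores the product over a window ending at itself, together with the address of the window's **left endpoint**. A fixed linear map turns that address into a query for the position just outside the window (Lemma 2). One attention step then retrieves both the next factor and the next endpoint. For initialization, every window starts as a single token, so it suffices to write each token's own address. A layer can do this **exactly once** by making its own input negative, after which a ReLU blocks further writes (Lemma 1).

The resulting algorithm is the classical doubling scan with pointer jumping (Kogge and Stone, 1973; Wyllie, 1979; Hillis and Steele, 1986). Our contribution is to fit it into the fully uniform model through these two observations.

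## 2 Preliminaries: Universal Transformers

We use the model of Merrill and Sabharwal (2025). An **$(s,r,t)$-universal transformer** unrolled $d$ times applies $s$ initial layers, $d$ copies of a block of $r$ layers, and $t$ final layers. Its parameters are rational and independent of the input length.

A word $w=w_1\cdots w_n$ is presented with a beginning-of-sequence symbol (BoS) at position $0$ and an end marker $\dashv$ at position $n+1$. We write $N=n+2$ for the number of positions. The residual stream $\mathbf h_i$ starts as the embedding of token $i$, with no positional encoding. The output is the token with the largest logit under a linear map of the final $\mathbf h_{n+1}$. Logarithms are base 2, and the empty word is given $d=0$.

**Transformer Sublayers.** A layer is an attention sublayer followed by a feedforward sublayer. Each sublayer has one mask $\mathbf m$, reads

$$\mathbf z_i=\frac{\mathbf m\odot \mathbf h_i}{\lVert \mathbf m\odot \mathbf h_i\rVert},$$

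and adds its output to $\mathbf h_i$.

- A causal averaging-hard attention head averages $\mathbf V\mathbf z_j$ over the positions $j\le i$ that maximize $\langle \mathbf Q\mathbf z_i,\mathbf K\mathbf z_j\rangle$. An output matrix is applied to the result.
- A feedforward sublayer outputs $\mathbf U\,\mathrm{ReLU}(\mathbf W\mathbf z_i)$, without biases. Its width is the number of hidden units.

Appendix A converts the normalization above to standard layer-norm or RMS norm, keeping the parameters rational.

### 2.1 Memory Layout

We divide the residual stream into registers. The dimension $k$ is chosen in Section 4.

| Register | Dimension | Purpose |
|---|---|---|
| $e$ | 2 | $(0,1)$ at BoS and $(1,0)$ elsewhere; never modified |
| $y$ | 2 | scratch space for initialization |
| $u$ | 2 | the token's own address |
| $v$ | 2 | address of the window's left endpoint |
| $x$ | $k$ | product over the window |
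| $v',\ x'$ | $2,\ k$ | copies of another token's $v$ and $x$ |

The embedding sets $e$ and $x$. All other registers start at zero. A sublayer *reads* a set of registers if its mask is $1$ on them and $0$ elsewhere.

### 2.2 Numerical Precision

The model uses $c\log N$ bits per scalar, for a constant $c$, with correctly rounded operations. We first argue in exact arithmetic. Appendix B proves that rounding leaves the output unchanged.

## 3 A Repeated Layer Can Assign Addresses Once

The **address** of an integer $i\ge0$ is the nonnegative unit vector

$$\phi(i)=\frac{(i,1)}{\sqrt{i^2+1}}.$$

This is a two-coordinate form of the layer-norm hash of Merrill and Sabharwal (2024), who also obtain it from uniform attention. We need a version of that computation that is safe to repeat.

**Lemma 1 (One-Time Addressing).** *There is a layer $A$, with one causal head and feedforward width 4, that behaves as follows as long as no other layer writes to $y$. Its first application adds $\phi(i)$ to $u_i$ and to $v_i$, and otherwise changes only $y$. Every later application changes only $y$.*

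*Proof.* The attention sublayer reads the unit vector $e$ and uses it as the value. Its query matrix is zero, so it averages over positions $0,\dots,i$. It adds the result, $(i,1)/(i+1)\in[0,1]^2$, to $y_i$.

The feedforward sublayer reads $y$, obtaining $z=y_i/\lVert y_i\rVert$. Its four hidden units are the coordinates of $\mathrm{ReLU}(z)$ and $\mathrm{ReLU}(-z)$, which sum to $\lVert z\rVert_1\ge1$. It adds $\mathrm{ReLU}(z)$ to $u_i$ and $v_i$, and subtracts $3\lVert z\rVert_1$ from both coordinates of $y_i$.

In the first application, $\mathrm{ReLU}(z)=z=\phi(i)$. Each complete application lowers both coordinates of $y_i$ by at least $3-1=2$. Hence in every later application, the feedforward sublayer finds both coordinates at most $-2+1=-1$, and $\mathrm{ReLU}(z)=0$. ∎

Sinusoidal position encodings can be shifted by a linear map (Vaswani et al., 2017). Addresses can too, up to a positive factor that hard attention ignores. Let $S$ be the shear $S(\alpha,\beta)=(\alpha-\beta,\beta)$.

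**Lemma 2 (Stepping Left).** *Let $0\le\lambda\le i<N$ be integers. Among $j\in\{0,\dots,i\}$, the score $\langle S\phi(\lambda),\phi(j)\rangle$ has the unique maximizer $j=\max(0,\lambda-1)$, with margin $\Omega(N^{-4})$.*

*Proof.* If $\lambda=0$, the score is $(1-j)/\sqrt{j^2+1}$, which is $1$ at $j=0$ and at most $0$ elsewhere.

If $\lambda\ge1$, then $S\phi(\lambda)=\rho\,\phi(\lambda-1)$, where $\rho=\sqrt{((\lambda-1)^2+1)/(\lambda^2+1)}\ge 1/2$. The score is therefore

$$\rho\cos\bigl(\arctan j-\arctan(\lambda-1)\bigr).$$

On $[0,N-1]$, the function $\arctan$ takes values in $[0,\pi/2)$ and has derivative at least $N^{-2}$. So $j=\lambda-1$ beats every other position by at least $\tfrac12(1-\cos N^{-2})=\Omega(N^{-4})$. ∎

## 4 Two Repeated Layers Recognize Regular Languages

Doubling has been implemented in transformers before. Those constructions do not give the fully uniform theorem, for two reasons:

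1. **The model depends on the length.** Liu et al. (2023, Theorem 1) use weights that vary with the length and the layer. Saunshi et al. (2025, Theorem 5.1) loop a single layer to compose group elements, and Brösamle and Eckstein (2026, Proposition 3.1) simulate automata with ternary activations. Both use model dimension growing logarithmically with the length.
2. **The pointers come from the input.** Sanford et al. (2024) use pointer doubling for multi-hop retrieval. Xie et al. (2026, Theorem 5) obtain it with fixed weights, constant width, and logarithmic precision, but with bidirectional attention and with the pointers supplied as tokens.

Section 3 lets a fixed causal transformer create and follow its own pointers. For multiplication, we use binary codes and one hidden unit per pair of elements, as Saunshi et al. do.

**Theorem 1 (Regular Language Recognition).** *Let $L\subseteq\Sigma^*$ be recognized by a finite automaton with state set $Q$. Put $\sigma=|Q|^2$ if the automaton is nondeterministic and $\sigma=|Q|\log|Q|$ if it is deterministic. There is a causally masked $(0,2,2)$-universal transformer with*

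- *one head per layer,*
- *model dimension $O(\sigma+1)$, and*
- *feedforward width at most $2^{2\sigma}+4$*

*that, on every input $w{\dashv}$, decides whether $w\in L$ when unrolled $\lceil\log|w|\rceil$ times.*

Merrill and Sabharwal's theorem asks for a $(0,8,9)$-universal transformer with the same dimension bound and unrolling count, and with feedforward width $O(2^{\sigma^2})$. It follows from Theorem 1 because $2\sigma\le\sigma^2+1$, and because either block can be padded with layers that read $e$ and output zero.

*Proof.* For a word $w$, let $\mu(w)$ be the relation on $Q$ containing $(q,q')$ when reading $w$ can lead from $q$ to $q'$. Under left-to-right composition these relations form a monoid $M$, with $\mu(w)=\mu(w_1)\cdots\mu(w_n)$. For a deterministic automaton they are functions, so $|M|\le2^\sigma$ in both cases. Call an element *accepting* if it relates an initial state to a final state. Then $w\in L$ exactly when $\mu(w)$ is accepting. Set $g_i=\mu(w_i)$ for $1\le i\le n$, and let $g_0$ and $g_{n+1}$ be the identity.

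**Embedding.** Let $k$ be the least perfect square with $k\ge2+\lceil\log|M|\rceil$. Choose an injective code $\kappa:M\to\{\pm1/\sqrt k\}^k$ whose first coordinate is always positive and whose second is positive exactly on accepting elements. Codes are rational unit vectors, and

$$\langle\kappa(a),\kappa(b)\rangle\le1-2/k\qquad\text{for }a\ne b.\tag{1}$$

The embedding sets $x_i=\kappa(g_i)$.

**Construction.** The repeated block is $A$ followed by a merging layer $B$, and the final block is one more copy of the same pair. The invariant below ensures that each sublayer of $B$ reads exactly four unit vectors. Normalization thus divides by $2$, which we undo in the weights.

The *attention sublayer* of $B$ reads $e,u,v,x$, where $e$ serves only to make the norm rational. It uses query $Sv_i$, key $u_j$, and value $(v_j,x_j)$, and adds the result to $(v'_i,x'_i)$.

The *feedforward sublayer* of $B$ reads $v,v',x,x'$. Four hidden units compute $\mathrm{ReLU}(v)=v$ and $\mathrm{ReLU}(v')=v'$, since addresses are nonnegative. For each $(a,b)\in M^2$ there is one more unit,

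$$H_{a,b}=\mathrm{ReLU}\Bigl(\tfrac k2\bigl(\langle\kappa(a),x'\rangle+\langle\kappa(b),x\rangle-2\bigr)+1\Bigr).$$

No bias is needed, because the first coordinate of $x$ is the constant $1/\sqrt k$. When $x'$ and $x$ are codes, (1) shows that $H_{a,b}$ is $1$ if $(x',x)=(\kappa(a),\kappa(b))$ and $0$ otherwise. The sublayer adds

$$\Delta v=v'-v,\qquad \Delta v'=-v',$$

$$\Delta x=\sum_{a,b}H_{a,b}\bigl(\kappa(ab)-\kappa(b)\bigr),\qquad \Delta x'=-\sum_{a,b}H_{a,b}\,\kappa(a).$$

Its effect on $(v,v',x,x')$ is therefore

$$\bigl(v,\ v',\ \kappa(b),\ \kappa(a)\bigr)\ \longmapsto\ \bigl(v',\ 0,\ \kappa(ab),\ 0\bigr).\tag{2}$$

**Correctness.** Let $\lambda_\ell(i)=\max(0,\,i-2^\ell+1)$. We claim that, once $A$ has run and $B$ has run $\ell$ times, every position $i$ satisfies

$$u_i=\phi(i),\qquad v_i=\phi(\lambda_\ell(i)),\qquad x_i=\kappa(g_{\lambda_\ell(i)}\cdots g_i),\qquad v'_i=0,\qquad x'_i=0.\tag{3}$$

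Lemma 1 gives the case $\ell=0$ and shows that later applications of $A$ preserve (3).

Suppose (3) holds for $\ell$. By Lemma 2, the head of $B$ at position $i$ attends only to

$$j=\max(0,\lambda_\ell(i)-1)=\max(0,\,i-2^\ell),$$

and so copies the unit vectors $v_j,x_j$ into $v'_i,x'_i$. Note that $\lambda_\ell(j)=\lambda_{\ell+1}(i)$. By (2), the feedforward sublayer clears both copies, sets $v_i=\phi(\lambda_{\ell+1}(i))$, and sets $x_i$ to the code of

$$(g_{\lambda_\ell(j)}\cdots g_j)\,(g_{\lambda_\ell(i)}\cdots g_i).$$

If $\lambda_\ell(i)\ge1$, these two windows are adjacent. If $\lambda_\ell(i)=0$, the first factor is the identity $g_0$. In either case the product is $g_{\lambda_{\ell+1}(i)}\cdots g_i$, which proves (3) for $\ell+1$.

**Output.** Counting the final block, $B$ runs $\ell=d+1$ times. We have $2^\ell\ge2n\ge n+1$ for $n\ge1$, and $2^\ell=2$ for $n=0$. Thus $\lambda_\ell(n+1)\le1$, and the end marker holds $x_{n+1}=\kappa(\mu(w))$. Take the second coordinate of $x_{n+1}$ as the logit of "accept", its negation as the logit of "reject", and $0$ for all other logits. The transformer then accepts exactly when $w\in L$.

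The registers occupy $2k+10=O(\sigma+1)$ coordinates, and the feedforward width is $|M|^2+4\le2^{2\sigma}+4$. ∎

**Fixed Depth and Bounded Length Inputs.** Only the first application of $A$ matters. If we allow it to be an initial layer, each further layer doubles the length that can be handled.

**Corollary 1.1 (Depth Scaling).** *For every regular language $L$ and every $D\ge1$, some causally masked $D$-layer transformer decides whether $w\in L$ on all inputs $w{\dashv}$ of length at most $2^{D-1}$.*

*Proof.* Apply $A$ once and $B$ a further $D-1$ times. Since $n+1\le2^{D-1}$, invariant (3) gives $x_{n+1}=\kappa(\mu(w))$. ∎

## 5 Comparing the Two Proofs

In a binary tree, tokens play different roles at each level, so the transformer must work out those roles anew in every iteration. In (3), every token follows the same rule, including BoS and the end marker. This removes most of the components of the original argument.

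| | Merrill and Sabharwal (2025) | This proof |
|---|---|---|
| Scheduling | count active tokens, then apply seven-layer division | none |
| Finding a partner | position offset, then search for the previous active token | one query, $Sv_i$ |
| Lengths other than powers of two | separate accumulator at the end marker | no special case |
| Clearing memory | storage and deletion lemmas | part of update (2) |
| Shape $(s,r,t)$ | $(0,8,9)$ | $(0,2,2)$ |
| Feedforward width | $O(2^{\sigma^2})$ | $2^{2\sigma}+4$ |
| Length handled by $D$ layers | $2^{(D-9)/4}+1$ | $2^{D-1}$ |

## 6 Conclusion

A fully uniform transformer does not need a division routine to recognize regular languages in logarithmic depth. Once each partial product carries the address of its left endpoint, the lookup that extends the product also prepares the next lookup. One layer that runs effectively once supplies the addresses, and one more does everything else.

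## Limitations

We have reproved the regular language theorem only. Merrill and Sabharwal's separate result on graph connectivity uses division to decode matrix coordinates, and we do not treat it. Like the original, our construction assumes averaging-hard attention and masked pre-norm, and it concerns expressivity rather than learning.

## References

- M. Brösamle and S. Eckstein. The expressive power of low precision softmax transformers with (summarized) chain-of-thought. arXiv:2605.18079, 2026.
- W. D. Hillis and G. L. Steele Jr. Data parallel algorithms. *Communications of the ACM*, 29(12), 1986.
- P. M. Kogge and H. S. Stone. A parallel algorithm for the efficient solution of a general class of recurrence equations. *IEEE Transactions on Computers*, C-22(8), 1973.
- B. Liu, J. T. Ash, S. Goel, A. Krishnamurthy, and C. Zhang. Transformers learn shortcuts to automata. *ICLR*, 2023.
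- W. Merrill and A. Sabharwal. The parallelism tradeoff: Limitations of log-precision transformers. *TACL*, 11, 2023.
- W. Merrill and A. Sabharwal. The expressive power of transformers with chain of thought. *ICLR*, 2024.
- W. Merrill and A. Sabharwal. A little depth goes a long way: The expressive power of log-depth transformers. *NeurIPS*, 2025. arXiv:2503.03961.
- C. Sanford, D. Hsu, and M. Telgarsky. Transformers, parallel computation, and logarithmic depth. *ICML*, 2024.
- N. Saunshi, N. Dikkala, Z. Li, S. Kumar, and S. J. Reddi. Reasoning with latent thoughts: On the power of looped transformers. *ICLR*, 2025.
- A. Vaswani et al. Attention is all you need. *NeurIPS*, 2017.
- J. C. Wyllie. *The Complexity of Parallel Computations*. PhD thesis, Cornell University, 1979.
- Q. Xie, F. Niu, J. He, H. Qiu, Q. Zheng, X. Wu, B. Chong, and T. He. Expressivity gains and frozen-KV bottlenecks in looped transformers. arXiv:2612.12433, 2026.

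## Appendix A: Layer-Norm and RMS Norm

Let $m=2k+10$, and let $m'$ be the least perfect square with $m'\ge4m$. Store $\mathbf h\in\mathbb R^m$ as

$$J\mathbf h=(\mathbf h,-\mathbf h,\mathbf h,-\mathbf h,0,\dots,0)\in\mathbb R^{m'},$$

and repeat each mask on all four copies. The masked vector has mean zero and norm $2\lVert\mathbf m\odot\mathbf h\rVert$. Layer-norm and RMS norm therefore both return $(\sqrt{m'}/2)\,J\mathbf z$, with $\mathbf z$ as in Section 2. Each sublayer recovers $\mathbf z$ by multiplying the first copy by the rational number $2/\sqrt{m'}$, and writes its output through $J$. The dimension grows by a constant factor, and the feedforward width is unchanged.

## Appendix B: Logarithmic Precision Suffices

Following Merrill and Sabharwal (2025, Definition 4), each primitive operation, including normalization, returns its exact result rounded to the nearest value of a $p$-bit datatype. They leave the datatype unspecified. Any construction needs it to have reasonable range and resolution, which we make explicit as follows. The datatype contains $0$ and, for some constant $\gamma>0$, approximates every real of magnitude at most $2^{\gamma p}$ to within $\varepsilon=2^{-\gamma p}$. Fixed-point and floating-point formats satisfy this when a constant fraction of the bits goes to each of their two parts.

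**Lemma 3 (Rounding).** *There is a constant $c$ such that, with $p\ge c\log N$ bits, the transformer of Theorem 1 gives the same output as in exact arithmetic. The same holds for its padded $(0,8,9)$ version.*

*Proof.* Constants here may depend on the weights but not on the input. The exact run has $T=O(\log N)$ sublayers and three further properties.

1. Every vector passed to normalization has norm at least $1/\sqrt2$. Indeed, when $y_i$ is read, its coordinates either sum to $1$ or are both at most $-1$. Every other mask selects unit vectors.
2. Each head either has a zero query matrix or, by Lemma 2, has a unique maximizer with margin at least $\delta=\Omega(N^{-4})$. The winning logit has margin at least $1/\sqrt k$.
3. All intermediate values, including attention sums, are $O(N)$. Indeed, $y$ changes by $O(1)$ per layer, and the other registers have norm at most $1$.

Let $\eta_t$ be the largest distance, over all positions, between the rounded and exact residual streams after $t$ sublayers. Then $\eta_0=O(\varepsilon)$.

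Suppose $\eta_t\le1/2$. The centering step of layer-norm fixes the exact vectors of Appendix A and does not increase distances. For nonzero vectors,

$$\left\lVert\frac{\mathbf a}{\lVert \mathbf a\rVert}-\frac{\mathbf b}{\lVert \mathbf b\rVert}\right\rVert\le\frac{2\lVert \mathbf a-\mathbf b\rVert}{\lVert \mathbf a\rVert}.$$

So, by property 1, the normalized inputs of the next sublayer have error $O(\eta_t+\varepsilon)$. These inputs are bounded and the weights are fixed. Hence scores, values, and feedforward outputs have error $O(\eta_t+\varepsilon)$ too, including the error from rounding the weights.

If the score error is below $\delta/2$, each head selects the same positions as in the exact run. This includes the uniform heads, whose scores remain exactly zero. Averaging over the same positions does not increase the error, apart from $O(N\varepsilon)$ of new rounding. Thus, for some constant $K\ge1$, we have $\eta_0\le K\varepsilon$ and

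$$\eta_{t+1}\le K(\eta_t+N\varepsilon).$$

As long as the two smallness conditions above hold and values stay in range, induction gives

$$\eta_t+N\varepsilon\le(2K)^{t+1}N\varepsilon\le N^{C-\gamma c}\qquad(t\le T),$$

where $C$ is independent of $c$, because $T=O(\log N)$ and $N\ge2$.

Choose $c$ large enough that this bound keeps $\eta_t\le1/2$, all score errors below $\delta/2$, and all logit errors below $1/(2\sqrt k)$. By property 3, a large enough $c$ also keeps every value below $2^{\gamma p}$ in magnitude. The induction then runs through all $T$ sublayers, and the winning logit is unchanged. ∎
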